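# UNIT ROOTS IN THE ROUNDED INTEGER-VALUED AUTOREGRESSIVE (RINAR(p)) PROCESS: ROUNDING CAN ABSORB TWO, BUT NOT THREE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real **AR(p)** process with a unit root is never stationary. We ask whether the same holds for the **RINAR(p)** process, and show that it does not. Let the autoregressive polynomial be $(1-z)^d\psi(z)$, where $\psi$ has no zero in the closed unit disc, and let the noise have full support and moments of all orders. For $d=1$ and $d=2$, and for every symmetric noise, some $\psi$ with rational coefficients makes the rounded process ergodic. For $d\ge3$ this never happens. The smallest order at which a unit root is compatible with ergodicity is $p=3$, and an explicit example is given. The restoring force comes from the half-integers, although these are always rounded away from the origin.

**AMS classification code:** Primary 62M10, secondary 60J10.

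# 1 Introduction.

In the **INAR** models of Al-Osh & Alzaid [1] (1987) and Du & Li [3] (1991), multiplication by a coefficient is replaced by binomial thinning. Kachour & Yao [10] (2009) for $p=1$, and Kachour [8] (2009) for general $p$, keep the multiplication and round the result. Their **RINAR(p)** process is

$$X_t=\Big\langle \sum_{j=1}^p\alpha_jX_{t-j}+\lambda\Big\rangle+\varepsilon_t. \tag{1}$$

Here $(\varepsilon_t)$ is a centered i.i.d. integer-valued noise, and $\langle\cdot\rangle$ rounds to the nearest integer, half-integers being sent away from zero. We put $\phi(z)=1-\sum_j\alpha_jz^j$, and call a polynomial *stable* if it has no zero in the closed unit disc.

Ergodicity is proved in [8] when $\sum|\alpha_j|<1$. Variants of the model are studied by Kachour [9] (2014) and Weiß & Zhu [13] (2024), again for stable $\phi$. Since rounding is a bounded perturbation, one expects (1) to have the same stationarity region as the real **AR(p)** model. This suggests a question which seems not to have been raised:

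*can rounding make an integrated autoregression stationary, and if so, how many unit roots can it absorb?*

At first sight it cannot. When $\phi(1)=0$, the increments of (1) depend on the level of the series only through the treatment of half-integers, and this treatment pushes the series outwards. Nevertheless, rounding can absorb one or two unit roots, and no more (Theorem 1). For instance,

$$X_t=\langle\,0.94X_{t-1}-0.33X_{t-2}+0.39X_{t-3}\,\rangle+\varepsilon_t \tag{2}$$

is ergodic when $\varepsilon_t$ is the difference of two i.i.d. Poisson variables of small mean, although its coefficients add up to $1$ (Theorem 2).

Stationary unit roots are known in other nonlinear models. Chan, Petruccelli, Tong & Woolford [2] (1985) found them in threshold **AR(1)** models whose outer intercepts point inwards. Lu & Zhu [11] (2026) found them in softplus **INGARCH** models with a negative intercept. In both cases the root is simple and the inward drift is a parameter of the model. In (1) there is no such parameter: an outward rounding must change the later rounding errors so much that its own effect is reversed. Our main construction shows that this can be arranged for every symmetric noise.

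The limit of two has a deterministic ancestor. Fuller [6] (1969) showed that a relay or a saturation driven by a linear feedback cannot globally stabilize a chain of three or more integrators. Proposition 5 is a stochastic counterpart of this fact, and Proposition 4 starts from the classical energy of a double integrator.

Section 2 disposes of the zeros that lie off the unit circle. In section 3, we relate ergodicity to two stationary means. In section 4, we show that these means can be in the reverse of their natural order, and we state the main theorem. Section 5 determines the smallest possible order. All proofs are in section 6.

## 1.1 Some notations

For a vector $w$, we write $|w|=\max|w_i|$ and $\iota(w)=w_1$. The difference operator is $\Delta X_t=X_t-X_{t-1}$. Let $s(a)=+$ if $a\ge0$, let $s(a)=-$ otherwise, and put

$$\langle a\rangle_+=\lfloor a+\tfrac12\rfloor,\qquad \langle a\rangle_-=\lceil a-\tfrac12\rceil .$$

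Then $\langle a\rangle=\langle a\rangle_{s(a)}$. The operators $\langle\cdot\rangle_\pm$ commute with integer translations, differ only on $\frac12+\mathbb Z$, and satisfy $\langle-a\rangle_-=-\langle a\rangle_+$. The natural filtration is $(\mathcal F_t)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Ergodicity of the RINAR(p) process off the unit circle.

The following assumption is in force throughout.

**Assumption [H]**

1. $q(k):=\mathbb P(\varepsilon_t=k)>0$ for every $k\in\mathbb Z$.
2. $\varepsilon_t$ is centered and has moments of all orders.

The chain $Y_t=(X_t,\dots,X_{t-p+1})$ is then irreducible and aperiodic on $\mathbb Z^p$. We call the process *ergodic* if this chain has an invariant probability, that is, if (1) has a stationary solution. The next result is standard.

**Proposition 1.** *If $\phi$ is stable, the process is ergodic. If $\phi$ has a zero in the open unit disc, it is not.*

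## 3 The integrated model

Let $d\ge1$ and

$$\phi(z)=(1-z)^d\psi(z),\qquad \psi(z)=1-\sum_{j=1}^r\beta_jz^j\ \text{ stable}. \tag{3}$$

We allow $\beta_r=0$, so we may assume $r\ge1$. Put

$$W_t=\Delta^dX_t,\qquad V_t=\Delta^{d-1}X_t,\qquad Z_t=(W_t,\dots,W_{t-r+1}),\qquad \ell_t=\beta\cdot Z_{t-1}+\lambda .$$

We identify $Y_t$ with $(X_t,\Delta X_t,\dots,\Delta^{d-1}X_t,Z_t)$. The number rounded in (1) is

$$L_t=\sum_{k=0}^{d-1}\Delta^kX_{t-1}+\ell_t=X_t-W_t+\ell_t . \tag{4}$$

As $L_t-\ell_t$ is an integer, the model reads

$$W_t=\langle\ell_t\rangle_{s_t}+\varepsilon_t,\qquad s_t=s(L_t). \tag{5}$$

We call $w\in\mathbb Z^r$ a *tie* if $\beta\cdot w+\lambda\in\frac12+\mathbb Z$. The sign $s_t$ matters only when $Z_{t-1}$ is a tie.

Freezing the sign in (5), with the same noise and initial value, gives two Markov chains $Z^+$ and $Z^-$ on $\mathbb Z^r$. Let $P_+$ and $P_-$ be their kernels.

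**Lemma 1.** *Each $P_\pm$ has a unique invariant probability $\mu_\pm$, which has moments of all orders. There are $C$ and $\vartheta<1$ such that*

$$|P_\pm^ju(w)-\mu_\pm(u)|\le C\vartheta^j(1+|w|)\quad\text{whenever }|u|\le1+|\cdot| . \tag{6}$$

*If $\lambda=0$ and $\sum|\beta_j|\le0.45$, then $C$, $\vartheta$ and a positive lower bound for $\mu_\pm(0)$ depend only on $r$, on an upper bound for $\mathbb E|\varepsilon_t|$ and on a lower bound for $q(0)$.*

Define

$$m_\pm=\mu_\pm(\iota),\qquad g_\pm=\sum_{j\ge1}(P_\pm^j\iota-m_\pm).$$

Then $|g_\pm|\le C(1+|\cdot|)$, $\mu_\pm(g_\pm)=0$ and $P_\pm(\iota+g_\pm)=m_\pm+g_\pm$. Hence

$$D_t=W_t-m_{s_t}+g_{s_t}(Z_t)-g_{s_t}(Z_{t-1}) \tag{7}$$

is a martingale difference sequence.

**Proposition 2.** *If the process (3) is ergodic, then*

$$m_+<0<m_- . \tag{8}$$

In particular, ties must exist. For a given $\psi$, this restricts $\lambda$ to a countable set.

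## 3.1 One unit root

**Proposition 3.** *If $d=1$, the process is ergodic if and only if (8) holds.*

## 3.2 Two unit roots

Suppose that $\lambda=0$ and that the noise is symmetric. Then $m_-=-m_+=:\kappa$ and $g_-(-w)=-g_+(w)$. Put $\Gamma=g_--g_+$. For the chain $Z^+$ started from $\mu_+$, with the sign frozen in (7) too, let

$$\gamma=\mu_+(\Gamma)=\mu_+(g_-),\qquad \sigma^2=\mathbb ED_1^2,\qquad \delta=\mathbb E|\Gamma(Z^+_1)-\Gamma(Z^+_0)| .$$

**Proposition 4.** *Suppose that:*

1. *$d=2$, $\lambda=0$ and the noise is symmetric;*
2. *$\kappa>0$ and $\gamma>\delta+\sigma^2/\kappa$.*

*Then the process is ergodic.*

Here the series oscillates about zero. The noise feeds energy into the oscillation, and $\gamma$ measures the speed lost at each crossing.

## 3.3 Three or more unit roots

**Proposition 5.** *If $d\ge3$, the process is not ergodic.*

## 4 The response to a tie

Condition (8) requires that rounding ties upwards give a *smaller* mean than rounding them downwards. To study it, we define

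$$h_j(w)=(P_+-P_-)P_-^j\iota\,(w),\qquad j\ge0 .$$

Start two paths $W'$ and $W''$ from the state $w$, with the same noise. Compute the first new values $W'_0$ and $W''_0$ with $\langle\cdot\rangle_+$ and $\langle\cdot\rangle_-$ respectively, and use $\langle\cdot\rangle_-$ for both afterwards. Then $h_j(w)=\mathbb E(W_j'-W_j'')$. Thus $h_j$ vanishes off the ties, $h_0=1$ on the ties, and by (6)

$$|h_j(w)|\le C\vartheta^j(1+|w|). \tag{9}$$

Since $\mu_+(h_j)=\mu_+(P_-^j\iota)-\mu_+(P_-^{j+1}\iota)$, summation gives

$$m_+-m_-=\sum_{j\ge0}\mu_+(h_j),\qquad \mu_+(g_-)=\sum_{j\ge0}j\,\mu_+(h_j). \tag{10}$$

These are perturbation formulas of the type used by Schweitzer [12] (1968). We need a response with negative sum and positive first moment.

**Proposition 6.** *For every symmetric noise there is a stable $\psi$ with rational coefficients such that, with $\lambda=0$, we have $\kappa>0$ and $\gamma>0$.*

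**Theorem 1.** *Consider the* **RINAR(p)** *process with polynomial (3), under [H].*

1. *If $d\in\{1,2\}$ and the noise is symmetric, there is a stable $\psi$ with rational coefficients for which the process with $\lambda=0$ is ergodic.*
2. *If $d\ge3$, the process is not ergodic, whatever $\psi$, $\lambda$ and the noise.*

Replacing $z$ by $z^m$ interlaces $m$ independent copies of the process. So the first statement also holds with the seasonal factors $1-z^m$ and $(1-z^m)^2$.

## 5 The smallest order

**Theorem 2.**

1. *Let $p\le2$. Under [H], and for every $\lambda$, the process is ergodic if and only if $\phi$ is stable.*
2. *Let $\varepsilon_t$ be the difference of two independent Poisson variables of mean $\nu$. For all sufficiently small $\nu>0$, the* **RINAR(3)** *process (2) is ergodic.*

The mechanism in (2) can be seen by hand. Let the series rest at $100$ and receive two shocks, with no further noise.

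| shocks | values of $X_t$ | tie | following values |
|---|---|---|---|
| $-4,\ +1$ | $96,\ 97$ | $\langle98.5\rangle=99$ | $98,\ 97,\ 97,\dots$ |
| $+4,\ -1$ | $104,\ 103$ | $\langle101.5\rangle=102$ | $102,\ 102,\ 102,\dots$ |

The two pairs of shocks are equally likely, and both ties are rounded upwards. Yet the displacements are $-3$ and $+2$.

For $p\ge3$, we do not classify the polynomials with zeros elsewhere on the unit circle.

## 6 Proofs

We use Harris' theorem in the form given by Hairer & Mattingly [7]. Suppose that $PU\le aU+b$ with $U\ge0$ and $a<1$, and that $P(w,\{0\})\ge c$ on $\{U\le R\}$ for some $R>2b/(1-a)$. Then $P$ has a unique invariant probability $\mu$, and $|P^ju-\mu(u)|\le C\vartheta^j(1+U)$ for $|u|\le1+U$. The constants $C$ and $\vartheta<1$ depend only on $a,b,c,R$.

**Proof of Proposition 1**

If $\phi$ is stable, its companion matrix is a strict contraction for some norm. Hence $\|Y_t\|\le a\|Y_{t-1}\|+C(1+|\varepsilon_t|)$ with $a<1$. From any finite set, the origin is reached in $p$ steps with probability bounded below. So Harris' theorem applies to the $p$-step chain.

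If $\phi(z_0)=0$ with $|z_0|<1$, a left eigenvector of the companion matrix gives a nonzero linear form $f$ with $f(Y_t)=z_0^{-1}f(Y_{t-1})+O(1+|\varepsilon_t|)$. Hence

$$|z_0^tf(Y_t)-f(Y_0)|\le C\sum_{u\ge1}|z_0|^u(1+|\varepsilon_u|).$$

If $|f(Y_0)|$ is large, then $|Y_t|\to\infty$ with positive probability. $\square$

**Proof of Lemma 1**

As above, there are a norm and $a<1$ such that, whatever the signs in (5),

$$\|Z_t\|\le a\|Z_{t-1}\|+C(1+|\varepsilon_t|). \tag{11}$$

Harris' theorem for $P_\pm^r$ gives (6), and iterating (11) bounds all moments.

If $\lambda=0$ and $\sum|\beta_j|\le0.45$, then (11) holds with $a^r=0.45$, $\|w\|=\max_ia^{i-1}|w_i|$ and $C=1$. Moreover $|\langle\beta\cdot w\rangle_\pm|\le0.45|w|+\frac12<|w|$ for $w\ne0$. So, for an integer $R$, a run of $rR$ zero innovations leads from $\{|w|\le R\}$ to $0$. Harris' theorem for $P_\pm^{rR}$ gives uniform constants. Finally, $\mu_\pm(0)\ge\frac12q(0)^{rR}$ as soon as $R\ge2\mu_\pm(|\cdot|)$. $\square$

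Two more lemmas are needed. Let $E_0$ be the set of states of $(Y_t)$ with $Z=0$.

**Lemma 2.** *The following bounds hold for every $k\ge1$, uniformly in $Y_0\in E_0$, and also for the frozen chains.*

1. *$\sup_t\mathbb E|Z_t|^k<\infty$.*
2. *Let $S$ be a bounded stopping time, and let $S'$ be the first $t>S$ with $Z_t=0$. Then*
$$\mathbb E\big[e^{c(S'-S)}\mid\mathcal F_S\big]\le C(1+|Z_S|),\qquad \mathbb E\Big[\Big(\sum_{t=S}^{S'}(1+|Z_t|)\Big)^k\Bigm|\mathcal F_S\Big]\le C_k(1+|Z_S|)^k .$$
3. *The event*
$$G_N=\big\{|Z_t|\le(N+t)^{1/10}\text{ and }|D_1+\dots+D_t|\le(N+t)^{2/3}\text{ for all }t\big\}$$
*has probability $1-O(N^{-k})$. On $G_N$ we have $|L_t-X_t|\le C(N+t)^{1/10}$, and*
$$|V_t-V_{t_0}-m_s(t-t_0)|\le C(N+t)^{2/3}\quad\text{if }t\ge t_0\text{ and }s_u=s\text{ for }t_0<u<t. \tag{12}$$

**Proof of Lemma 2**

The first point follows from (11).

By (11), $1+\|Z_t\|$ contracts in conditional mean outside a finite set $F$. So the entrance time to $F$ has an exponential moment bounded by $C(1+|Z_S|)$. From $F$, the origin is reached in $r$ steps with probability bounded below, whatever the signs. A geometric number of such trials gives the exponential bound. By (11) again, the sum in the second point is at most $C\big(1+|Z_S|+\sum_{S<t\le S'}(1+|\varepsilon_t|)\big)$. Since $\{S<t\le S'\}\in\mathcal F_{t-1}$, Minkowski's inequality bounds its moments.

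Burkholder's inequality gives $\mathbb E|D_1+\dots+D_t|^k\le C_kt^{k/2}$. The bound on $\mathbb P(G_N^c)$ follows from Markov's inequality and a sum over $t$. The last two estimates come from (4) and from telescoping (7). $\square$

The next lemma is Foster's criterion with stopping times; see Filonov [5].

**Lemma 3.** *Let $H\ge0$ on $E_0$. Suppose that for each $y\in E_0$ there is a stopping time $\tau\ge1$ with $Y_\tau\in E_0$ and $\mathbb E_y[\tau+H(Y_\tau)]<\infty$. If $\mathbb E_yH(Y_\tau)\le H(y)-c\,\mathbb E_y\tau$ outside a finite set $F$, then the process is ergodic.*

Indeed, by iteration, the mean time to reach $F$ from $y\in E_0$ is at most $H(y)/c$. So the mean return times to $F$ are finite. Below, $H$ has polynomial growth, and on $F$ we may take for $\tau$ the first return to $E_0$.

**Proof of Proposition 2**

Changing $X$ into $-X$ replaces $(m_+,m_-)$ by $(-m_-,-m_+)$. It is therefore enough to exclude $m_+\ge0$.

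Start from $Z_0=0$ and $V_0=N$, with all lower differences equal to $0$. Let $T$ be the first $t$ with $s_t=-$. If the process is ergodic, then $\mathbb ET<\infty$.

Cut $Z^+$ into i.i.d. cycles at its visits to $0$. Let $\xi_i$ be the sum of $\iota(Z_t^+)$ over cycle $i$. Let $R_i$ be the sum of $(1+|\lambda|+\sum|\beta_j|)(1+|Z_t^+|)$ over the same cycle. By Lemma 2, both have moments of all orders. The mean of $\xi_i$ has the sign of $m_+$, and $\xi_i$ takes every integer value with positive probability. Put

$$\Sigma_i=N+\xi_1+\dots+\xi_i,\qquad I=\min\{i\ge1:\Sigma_{i-1}<R_i\}.$$

By induction on $t$, during the first $I-1$ cycles we have $V_{t-1}\ge|\ell_t|$, the lower differences are nonnegative, and $L_t\ge0$ by (4). Hence $I\le T$ and $\mathbb EI<\infty$.

If $m_+>0$, then $\sup_i(R_i-\xi_1-\dots-\xi_{i-1})$ is almost surely finite. So $\mathbb P(I=\infty)>0$ for large $N$, a contradiction.

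If $m_+=0$, Wald's identity gives $N=\mathbb E\Sigma_I\le2\,\mathbb ER_I$. For a nondegenerate centered random walk of finite variance, the first strict descending ladder epoch has tail $O(n^{-1/2})$ (Feller [4], XII.7 and XVIII.5). Since $I-1$ is at most the $N$-th ladder epoch, subadditivity gives $\mathbb EI^{1/4}\le CN$. Also $\sup_i i^{-1/4}R_i^2$ is integrable, because $\sum_ii^{-5/4}\mathbb ER_i^{10}<\infty$. By the Cauchy–Schwarz inequality, $\mathbb ER_I\le C\sqrt N$. This is a contradiction for large $N$. $\square$

**Proof of Proposition 3**

Only sufficiency remains. Take $H(x,0)=|x|$, and let $x>0$ be large; negative $x$ is treated in the same way. Let $n=\lfloor\sqrt x\rfloor$, and let $\tau$ be the first $t>n$ with $Z_t=0$.

On $G_n$ we have $L_t\ge x-Cn^{11/10}>0$ for $t\le n$. So $|X_n|=x+m_+n+O(n^{2/3})$ by (12). The event $G_n^c$ contributes $o(1)$ to $\mathbb E(|X_n|-x)$. By Lemma 2, $\mathbb E|X_\tau-X_n|$ and $\mathbb E(\tau-n)$ are bounded. Thus $\mathbb E|X_\tau|-x=m_+n+o(n)$, and Lemma 3 applies. $\square$

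**Proof of Proposition 4**

Write the state as $(x,v,w)=(X_t,V_t,Z_t)$, and define

$$H_s(x,v,w)=\tfrac12\big(v+g_s(w)\big)^2-m_sx .$$

Put $U_t=V_{t-1}+g_{s_t}(Z_{t-1})$, which is $\mathcal F_{t-1}$-measurable. By (7), $V_t+g_{s_t}(Z_t)=U_t+m_{s_t}+D_t$. Expanding the square gives

$$H_{s_t}(Y_t)-H_{s_t}(Y_{t-1})=U_tD_t+\zeta_t,\qquad \zeta_t=\tfrac12(D_t^2-\kappa^2)+m_{s_t}g_{s_t}(Z_t). \tag{13}$$

For $y=(x,v,0)$, put $\rho=(v^2+2\kappa|x|)^{1/2}$, and call $y$ *outgoing* if $xv>0$. Set $H(y)=H_{s(x)}(y)$ if $y$ is outgoing, and $H(y)=\rho^2/2+A\rho$ otherwise. The constant $A$ is chosen at the end. The chain and $H$ are invariant under $y\mapsto-y$, so we assume $x\ge0$. We let $\rho\to\infty$.

Let $n=\lceil3\rho/\kappa\rceil$, $k=\lceil\rho^{1/10}\rceil$, and

$$T=n\wedge\min\{t\ge0:s_{t+1}=-\},\qquad \tau=\min\{t>T+1:Z_t=0\},\qquad G=G_\rho\cap\{\tau\le T+k\}.$$

By Lemma 2, $\mathbb P(G^c)$ decays faster than any power of $\rho$, and $\mathbb E\tau=O(\rho)$. All variables below have second moments bounded by a power of $\rho$. Hence an inequality that holds on $G$ passes to expectations with an error $o(1)$.

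*1. The path on $G$.* For $t\le T$, (12) gives

$$V_t=v-\kappa t+O(\rho^{2/3}),\qquad V_t^2+2\kappa X_t=\rho^2+O(\rho^{5/3}). \tag{14}$$

For these $t$ we also have $X_t\ge-Ck$, since $x\ge0$ and $L_1,\dots,L_T\ge0$. So $|V_t|\le\rho+O(\rho^{2/3})$. As $v-\kappa n\le-2\rho$, this forces $T<n$.

Suppose that $t\le T$ and $X_t+jV_t\le Ck$ for some $1\le j\le k$. Then $V_t\le Ck$ and $X_t=O(k\rho)$, so (14) yields

$$V_t=-\rho+O(\rho^{2/3}). \tag{15}$$

This applies to $t=T$, because $L_{T+1}=X_T+V_T+O(k)$ is negative. Thus $T=(v+\rho)/\kappa+O(\rho^{2/3})$.

Furthermore, $X_{T+1}\le Ck$, and $V_t=V_T+O(k^2)$ for $T\le t\le\tau$. So $X_t\le-\rho/2$ for $T+2\le t\le\tau$. Therefore $s_t=-$ for $T<t\le\tau$, and $H(Y_\tau)=H_-(Y_\tau)$.

*2. The energy balance.* By (13), on $G$,

$$H(Y_\tau)-H_+(y)=\sum_{t\le\tau\wedge2n}U_tD_t+\sum_{t\le\tau}\zeta_t+(H_--H_+)(Y_T).$$

The first sum has mean zero.

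There is a deterministic integer $t_0\in[0,2\rho/\kappa]$ with $t_0\le T\le t_0+C\rho^{2/3}$ on $G$. Since $\zeta_t=O(k^2)$ on $G$, the second sum equals $\sum_{t\le t_0}\zeta_t^++o(\rho)$, where $\zeta^+_t$ is computed from the frozen chain $Z^+$. By convergence to $\mu_+$ and uniform integrability, $\mathbb E\zeta_t^+\to(\sigma^2-\kappa^2)/2$.

The last term equals $V_T\Gamma(Z_T)-2\kappa X_T+O(k^2)$, which is at most $-\rho\,\Gamma(Z_T)+o(\rho)$. Since $Z_T=Z_T^+$, we obtain

$$\mathbb EH(Y_\tau)-H_+(y)\le\rho\,\big(\sigma^2/\kappa-\mathbb E\Gamma(Z_T^+)+o(1)\big). \tag{16}$$

*3. The crossing time is known in advance, up to one step.* Let

$$S=n\wedge\min\{t\ge0:X_t+kV_t\le0\},\qquad \xi=X_S/\max(|V_S|,1).$$

Let $j_0$ be an element of $\{0,\dots,k\}$ nearest to $\xi$, and put $j_1=\max(j_0-1,0)$. Both are $\mathcal F_S$-measurable.

On $G$ we have $S\le T$, since $X_T+kV_T<0$. So (15) holds at $S$, and $-o(1)\le\xi\le k$. For $1\le j\le k+1$,

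$$L_{S+j}=X_S+jV_S+O(k^3)=|V_S|\,(\xi-j+o(1)).$$

This is positive for $j<j_0$ and negative for $j=j_0+1$. Hence $T-S\in\{j_1,j_1+1\}$, and

$$\Gamma(Z_T^+)\ge\Gamma(Z^+_{S+j_1})-\big|\Gamma(Z^+_{S+j_1+1})-\Gamma(Z^+_{S+j_1})\big| .$$

The right-hand side has mean $\mathbb E\,P_+^{j_1}u(Z_S^+)$, where

$$u(w)=\Gamma(w)-\sum_{w'}P_+(w,w')\,|\Gamma(w')-\Gamma(w)| .$$

Note that $|u|\le C(1+|\cdot|)$ and $\mu_+(u)=\gamma-\delta$.

If $x+kv\le0$, then $S=0$ and this mean is bounded. If $x+kv>0$, which includes the outgoing case, then $X_{S-1}+kV_{S-1}>0$. On $G$ this gives $X_S+(k-1)V_S\ge-Ck^2$, so $j_0\ge k-1$. By (6), the mean is then $\gamma-\delta+o(1)$.

*4. Conclusion.* For outgoing $y$, (16) and the hypothesis give $\mathbb EH(Y_\tau)-H(y)\le-c\rho$. For the other $y$, we have $H_+(y)\le\rho^2/2+C\rho$. So $\mathbb EH(Y_\tau)-H(y)\le(C-A)\rho$ for large $\rho$, with $C$ independent of $A$. We choose $A>C$ and apply Lemma 3. $\square$

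**Proof of Proposition 5**

By Proposition 2 we may assume (8). Let $c_0=\min(1,|m_+|/10,m_-/10)$. Start from $Z_0=0$ and $V_0=N$, with all lower differences equal to $0$, and work on $G_N$. Call $t_0$ a *launch of sign $s$* if

$$s\,\Delta^kX_{t_0}\ge0\quad(0\le k\le d-2),\qquad v:=sV_{t_0}\ge c_0(N+t_0).$$

Time $0$ is a launch. We show that, for large $N$, every launch is followed by one of the opposite sign. The two cases being alike, take $s=+$ and $a=|m_+|$.

Let $n\ge1$ be the first integer with $s_{t_0+n}=-$. It is finite, for otherwise (12) would drive $X_t$ to $-\infty$ at least linearly. The error in (12) up to time $t_0+n$ is $o(v+n)$, uniformly over launches as $N\to\infty$.

Put $x_j(i)=\Delta^{d-j}X_{t_0+i}$ for $1\le j\le d$, and $b_k=\binom{n+k-1}{k}$. Summing (12) $j-1$ times gives

$$x_j(n)=\sum_{k=1}^jx_k(0)\,b_{j-k}-a\,b_j+o(v+n)\,b_{j-1}.$$

As $b_j/b_{j-1}=1+(n-1)/j$, this reads

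$$\frac{x_j(n)}{b_{j-1}}=A_j-\frac{an}{j}+o(v+n),\qquad A_j=\sum_{k=1}^jx_k(0)\frac{b_{j-k}}{b_{j-1}} . \tag{17}$$

The ratio $b_j/b_{j-1}$ is nonincreasing in $j$, so $b_{j-k}/b_{j-1}\le b_{j+1-k}/b_j$. Since all $x_k(0)$ are nonnegative, $v=A_1\le A_2\le\dots\le A_d$.

From $L_{t_0+n}\le0$ we get $x_d(n)\le o(v+n)$. By (17),

$$v\le A_d\le an/d+o(v+n).$$

In particular $v=O(n)$, and all the errors are $o(n)$. Using (17) again, with $A_j\le A_d$ and $b_{j-1}\ge1$,

$$x_j(n)\le-\Big(\frac1j-\frac1d\Big)an+o(n),\qquad 1\le j\le d .$$

Now $x_j(n+1)=x_1(n)+\dots+x_j(n)+W_{t_0+n+1}$. Because $d\ge3$, we conclude that

$$x_j(n+1)\le-0.6\,an\quad(1\le j\le d),\qquad v\le0.4\,an .$$

Thus $c_0(N+t_0+n+1)\le v+2c_0n\le0.6\,an$, and $t_0+n+1$ is a launch of sign $-$.

Hence, with positive probability, $\limsup V_t/t\ge c_0$ and $\liminf V_t/t\le-c_0$. If the process were ergodic, $W_t$ would be integrable under the invariant law, by Lemma 2 and Fatou's lemma. Then $V_t/t=(N+W_1+\dots+W_t)/t$ would converge almost surely. $\square$

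In the remaining constructions, $\lambda=0$ and $\sum|\beta_j|\le0.45$. So (9) holds with uniform constants, and by induction $|W'_j-W''_j|\le1$ for all $j$. Moreover, if $\sum c_jz^j=(1-\sum|\beta_j|z^j)^{-1}$, the stationary frozen chains satisfy

$$|W_t|\le\sum_{j\ge0}c_j\big(|\varepsilon_{t-j}|+\tfrac12\big). \tag{18}$$

**Proof of Proposition 6**

We arrange that a tie is followed by $K$ near-ties, each decided by the outcome of the tie in a direction that we prescribe.

*1. The coefficients.* Fix an integer $J>1/q(0)$, and let $K=3J$ and $r=2K+1$. Put $e_j=-1$ for $1\le j\le2J$, and $e_j=1$ for $2J<j\le K$. Then

$$1+q(0)\sum_{j=1}^Ke_j=1-Jq(0)<0,\qquad q(0)\sum_{j=1}^Kje_j=q(0)\frac{J(J-1)}2>0. \tag{19}$$

Fix $\eta>0$ such that $2K^2\eta$ is smaller than the absolute values of these two numbers. Choose an integer $R\ge1$ with $\mathbb P(\max_{0\le j\le K}|\varepsilon_j|>R)\le\eta$, and put $B=4R+3$.

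Since $k^8q(k)$ is positive and tends to $0$, there are infinitely many integers $N$ such that

$$k^8q(k)\le N^8q(N)\quad\text{for all }k\ge N. \tag{20}$$

We let $N\to\infty$ along them. No constant below depends on $N$. Define

$$a_0=N,\qquad a_j=e_jB^j\ \ (1\le j\le K),\qquad a_j=\tfrac12\ \ (K<j\le r),$$

$$w^*=(a_K,\dots,a_1,N,0,\dots,0)\in\mathbb Z^r .$$

The triangular system $\sum_{i=1}^j\beta_ia_{j-i}=a_j$, $1\le j\le r$, has a unique solution. Its equation $j=K+1$ says that $\beta\cdot w^*=\frac12$.

On this hyperplane, $\beta\mapsto\beta\cdot w$ is nonconstant unless $w$ is proportional to $w^*$. So we can move the solution by at most $N^{-3}$, to a rational point $\beta$ of the hyperplane, in such a way that the ties with $|w|\le N^{3/2}$ are exactly

$$\mathcal T=\{nw^*:\ n\text{ odd},\ |n|\le\sqrt N\}.$$

We then have

$$\sum_{i=1}^j\beta_ia_{j-i}=a_j+O(N^{-2}),\qquad \beta_j=a_j/N+O(N^{-2}),\qquad 1\le j\le r. \tag{21}$$

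For large $N$, $\sum|\beta_j|\le0.45$, and in particular $\psi$ is stable.

*2. The other ties are negligible.* By (21), the innovations $N,0,\dots,0$ lead from $0$ to $w^*$ in $K+1$ steps. Hence $\mu_+(\mathcal T)\ge c\,q(N)$, by Lemma 1.

For large $N$ we have $\sum(1+j)c_j\le2$. So (18) gives $|W_t|\le2\Xi+1$, where $\Xi=\sup_j|\varepsilon_{t-j}|/(1+j)$. By (20) and symmetry, $\mathbb P(\Xi>u)\le Cq(N)N^8u^{-7}$ for $u\ge N$. With (9), this yields

$$\sum_{|w|>N^{3/2}}\mu_+(w)\sum_j(1+j)|h_j(w)|\le Cq(N)/N=o(\mu_+(\mathcal T)). \tag{22}$$

*3. The response up to lag $K$.* Start from $nw^*\in\mathcal T$, and let $W$ be either $W'$ or $W''$. Thus $W_{-i}=na_{K+1-i}$ for $1\le i\le K+1$, and the earlier values vanish. Put $\widetilde W_j=W_j-n/2$ for $0\le j\le K$. By (21),

$$\ell_j=\frac n2+\sum_{i=1}^j\beta_i\widetilde W_{j-i}+O(N^{-3/2}),\qquad 1\le j\le K. \tag{23}$$

We have $\widetilde W_0=\varepsilon_0+\frac12$ for $W'$, and $\widetilde W_0=\varepsilon_0-\frac12$ for $W''$. On the event $\max_{0\le j\le K}|\varepsilon_j|\le R$, we claim that

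$$\widetilde W_j=\tfrac12e_j\operatorname{sign}(\widetilde W_0)+\varepsilon_j,\qquad 1\le j\le K.$$

Indeed, if this holds before step $j$, then

$$\Big|\sum_{i=1}^{j-1}a_i\widetilde W_{j-i}\Big|\le\frac{(R+\frac12)B^j}{B-1}=\frac{B^j}4,\qquad |a_j\widetilde W_0|\ge\frac{B^j}2 .$$

By (21) and (23), $\ell_j-n/2$ is then of exact order $1/N$ and has the sign of $e_j\widetilde W_0$. As $n/2$ is a half-integer, the claim follows at step $j$.

The signs of $\widetilde W_0$ in the two paths differ exactly when $\varepsilon_0=0$. So $W_j'-W_j''=e_j\mathbb 1_{\varepsilon_0=0}$ on the event above, and

$$|h_j(nw^*)-q(0)e_j|\le2\eta,\qquad 1\le j\le K. \tag{24}$$

*4. The later response.* Since $\beta=O(1/N)$, we have $\mathbb E|W_j|=O(\sqrt N)$ for $|j|\le K$. For $j>K$, the large entry $W_{-K-1}=nN$ no longer appears in $\ell_j$. By induction, $\mathbb E|\ell_j|=O(N^{-1/2})$ and $\mathbb E|W_j|=O(1)$ for each fixed $j>K$.

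As $|\langle a\rangle_-|\le2|a|$, it follows that $h_j(nw^*)\to0$ for each $j>K$. At step $K+r$ the states of both paths have bounded mean, so (6) gives $|h_j(nw^*)|\le C\vartheta^j$. Hence, uniformly on $\mathcal T$,

$$\sum_{j>K}(1+j)|h_j(nw^*)|\to0. \tag{25}$$

Insert (22), (24) and (25) into (10), and divide by $\mu_+(\mathcal T)$. The two resulting numbers are within $2K^2\eta+o(1)$ of those in (19). For large $N$, we get $-2\kappa=m_+-m_-<0$ and $\gamma>0$. $\square$

**Proof of Theorem 1**

The second statement is Proposition 5. For the first, take $\psi$ from Proposition 6. If $d=1$, Proposition 3 applies.

If $d=2$, replace $\psi(z)$ by $\psi(z^M)$, which is again stable. Each frozen chain now consists of $M$ independent copies of the original one, updated in turn. Its invariant law is the product law, and the new $g_\pm$ is the sum of the original $g_\pm$ over the $M$ copies. Since one step changes only one copy, $\kappa$, $\sigma^2$ and $\delta$ are unchanged, whereas $\gamma$ becomes $M\gamma$. Proposition 4 applies for large $M$. $\square$

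**Proof of Theorem 2**

*1.* By Proposition 1, we may assume that $\phi$ has degree $p\in\{1,2\}$, a zero on the unit circle, and none inside. Then either $|\alpha_p|=1$, or $\phi(z)=(1\mp z)(1-\beta z)$ with $|\beta|<1$.

Suppose that $|\alpha_p|=1$. An invariant probability $\mu$ would satisfy

$$\mu(y)=\sum_{u\in\mathbb Z}\mu(y_2,\dots,y_p,u)\,q\big(y_1-\langle b+\alpha_pu\rangle\big),$$

where $b$ depends only on $y$. Since $\langle a+1\rangle\ge\langle a\rangle+1$, the map $u\mapsto\langle b+\alpha_pu\rangle$ is injective. So the weights are positive and add up to at most $1$. Taking $y$ where $\mu$ is maximal, we find infinitely many states of maximal mass, which is impossible.

Suppose that $\phi(z)=(1-z)(1-\beta z)$. Run (5) with a prescribed sequence of signs, and change one sign from $-$ to $+$. The resulting difference between the two paths is $0$ or $1$ at that time. At each later step, it is multiplied by $0$ or by $\operatorname{sign}\beta$. Its partial sums are therefore nonnegative. Changing the signs one at a time gives $\sum_{t\le n}Z_t^+\ge\sum_{t\le n}Z_t^-$ for every $n$. So $m_+\ge m_-$, and Proposition 2 excludes ergodicity.

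Suppose that $\phi(z)=(1+z)(1-\beta z)$. As $\langle\cdot\rangle$ is odd, $(-1)^tX_t$ satisfies (1) with polynomial $(1-z)(1+\beta z)$, intercept $(-1)^t\lambda$ and noise $(-1)^t\varepsilon_t$. Add the parity of $t$ to the state, and define $m_\pm$ as the long-run averages of the frozen chains. The pathwise comparison above still gives $m_+\ge m_-$. The proof of Proposition 2 also applies, with the cycles cut at the visits to $0$ that occur at even times. So the process is not ergodic.

*2.* The polynomial of (2) is $(1-z)(1+0.06z+0.39z^2)$. Thus $\beta=(-0.06,-0.39)$, and the constants in Lemma 1 and (9) are uniform in $\nu<1$. By symmetry and Proposition 3, it suffices to prove that $m_+<m_-$.

The ties are the solutions of $6w_1+39w_2\equiv50\pmod{100}$. If $|w|\le9$, the left-hand side is a multiple of $3$ of absolute value at most $405$, so it equals $\pm150$. This leaves only $w=\pm w^*$, where $w^*=(1,-4)$.

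Without noise, the two paths from $w^*$ are

$$W'=(2,-1,-1,0,0,\dots),\qquad W''=(1,0,0,0,0,\dots).$$

Those from $-w^*$ are $(-1,0,0,\dots)$ and $(-2,1,1,0,\dots)$. In both cases the difference is $(1,-1,-1,0,\dots)$. By (9) and dominated convergence, $\sum_jh_j(\pm w^*)\to-1$ as $\nu\to0$. The innovations $-4,1$ lead from $0$ to $w^*$, so $\mu_+(w^*)\ge c\nu^5$.

In (18) we have $c_j\le1$ and $\sum c_j<2$. Also, $|\varepsilon_t|$ is dominated by a Poisson variable of mean $2\nu$. Since $\nu^{-c_j}-1\le c_j/\nu$ by convexity,

$$\mathbb E\,\nu^{-\sum c_j|\varepsilon_{t-j}|}\le\exp\Big(2\nu\sum_j(\nu^{-c_j}-1)\Big)\le e^4 .$$

Hence $\mathbb P(|W_t|\ge k)\le e^4\nu^{k-1}$ under $\mu_+$. By (9), the ties with $|w|\ge10$ contribute $O(\nu^9)$ to (10). Therefore

$$m_+-m_-=\big(\mu_+(w^*)+\mu_+(-w^*)\big)\big(-1+o(1)\big)+O(\nu^9),$$

which is negative for small $\nu$. $\square$

## References

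[1] M. A. Al-Osh and A. A. Alzaid. First-order integer-valued autoregressive (INAR(1)) process. *J. Time Ser. Anal.* 8 (1987), 261–275.

[2] K. S. Chan, J. D. Petruccelli, H. Tong and S. W. Woolford. A multiple-threshold AR(1) model. *J. Appl. Probab.* 22 (1985), 267–279.

[3] J.-G. Du and Y. Li. The integer-valued autoregressive (INAR(p)) model. *J. Time Ser. Anal.* 12 (1991), 129–142.

[4] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[5] Yu. P. Filonov. Criterion for ergodicity of homogeneous discrete Markov chains. *Ukrainian Math. J.* 41 (1989), 1223–1225.

[6] A. T. Fuller. In-the-large stability of relay and saturating control systems with linear controllers. *Internat. J. Control* 10 (1969), 457–480.

[7] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, 2011, 109–117.

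[8] M. Kachour. p-order rounded integer-valued autoregressive (RINAR(p)) process. arXiv:0902.1598 (2009).

[9] M. Kachour. On the rounded integer-valued autoregressive process. *Comm. Statist. Theory Methods* 43 (2014), 355–376.

[10] M. Kachour and J. F. Yao. First-order rounded integer-valued autoregressive (RINAR(1)) process. *J. Time Ser. Anal.* 30 (2009), 417–448.

[11] Y. Lu and F. Zhu. Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421 (2026).

[12] P. J. Schweitzer. Perturbation theory and finite Markov chains. *J. Appl. Probab.* 5 (1968), 401–413.

[13] C. H. Weiß and F. Zhu. Mean-preserving rounding integer-valued ARMA models. arXiv:2402.15772 (2024).
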